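# The Price of Agreement in Large Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilboa, Samuelson and Schmeidler show that agents who rank theories differently can come to agree when the data are computable or exchangeable. We determine how much learning speed must be given up to obtain agreement in *every* state. Agents observe a binary sequence and apply a common Borel method to their own rankings of a countable set of theories that includes the computable ones. Bayesian updating learns the $n$th theory with total expected squared error $O(\log n)$. If the agents' ranks are polynomially related, long-run average agreement in every state is attainable if and only if the error budget grows faster than $(\log n)^2$. For every other budget that grows faster than $\log n$, the least worst-case disagreement is exactly $1/4$. Ambiguous beliefs do not lower this number. They can, however, make the average gains from betting vanish in every state, at precisely the budgets that grow faster than $\log n$.

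## 1 Introduction

### 1.1 Motivation

Gilboa, Samuelson and Schmeidler [14], henceforth GSS, ask whether shared experience ends disagreement among agents who have no common model. Each of their agents ranks a countable set of theories and adopts the best-ranked theory that fits the data well enough. Their Proposition 5 shows that beliefs become close if the state is computable and, with high probability, if it is drawn from an exchangeable measure. In other states their agents may disagree and trade forever.

How far can this result be extended? GSS show that no rule learns in every state. But agents can agree without being right, so this does not rule out agreement in every state. GSS suggest that the obstacle is speed: agents who want to learn quickly will choose rules that sometimes leave them apart. They also raise the problem of optimal tradeoffs in learning, observing that it is hard even to specify an objective without a prior over states [14, Remark 3 and the discussion after Remark 4].

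We take the objective from the agent's own ranking. She should make few errors if one of her favorite theories is true, and may make more if the truth is far down her list. This criterion needs no prior, and it allows an exact answer.

### 1.2 Speed, Agreement and Trade

An error budget bounds an agent's total expected squared error when her $n$th theory is true. Order $\log n$ suffices for an agent who cares only about learning. Suppose that outputs are binary and that each agent's rank for a theory is bounded by a polynomial in the other's. We obtain the following thresholds for Borel learning methods.

| Goal, in long-run average and in every state | Attainable exactly when the budget grows faster than |
|---|---|
| Agreement | $(\log n)^2$ |
| No trade, with probabilistic beliefs | $(\log n)^2$ |
| No trade, with ambiguous beliefs allowed | $\log n$ |
| Agreement, with the budget imposed only on deterministic theories | $\log n$ |

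The main result is the lower bound in the first row. A method whose budget misses that threshold has worst-case average disagreement of at least $1/4$. This value is attainable with any budget that grows faster than $\log n$. Between the two thresholds, slowing down buys no further agreement.

The third row gives the nonadditive beliefs of GSS a role that probabilities cannot fill. An agent who sometimes suspends judgment can avoid trade while learning almost as quickly as a Bayesian.

The propositions cover a range of restrictions on rankings, from bounded ratios to polynomial relations. If log ranks of size $x$ may differ by order $\Delta(x)$, the threshold for agreement is $x\Delta(x)$.

### 1.3 Literature

Blackwell and Dubins [4] show that opinions merge almost surely under absolute continuity. Lehrer and Smorodinsky [16] study merging outside a set of periods of density zero, which is the mode of convergence used here. These results leave exceptional states, and Acemoglu, Chernozhukov and Yildiz [1] show that asymptotic agreement can be fragile. Rankings of theories come from Gilboa and Samuelson [13].

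The logarithmic benchmark is Solomonoff's [20]. The dependence of his predictor on the choice of language is a longstanding concern (Neth [17]), and Hutter and Muchnik [15] construct a universal predictor that fails to converge on an individual random sequence. Our lower bounds apply to all Borel methods of turning rankings into beliefs.

Dawid's "Jeffreys's law" [8], surveyed and extended by Vovk [21], does hold in every state: two forecasters agree unless one is discredited. We require agreement even when both are discredited. Reconciliation procedures [7, 19] give agents access to each other's predictions, which our agents lack. Replicable learning [2] and model agreement [12] compare runs on independently drawn data, whereas our agents have identical data and different rankings. We know of no earlier version of the thresholds above.

The constructions borrow several tools. These are exponential weights [6], the change-of-measure argument of PAC-Bayesian analysis [23], tests of local stability from differential privacy [11, 18], defensive forecasting [22], and the mutual tests behind Jeffreys's law. Section 5.4 uses a pathwise form of the Dubins–Pitman bound on coherent opinions [10], [5, Corollary 2.5].

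## 2 A Model of Learning from Rankings

### 2.1 Structure

In each period $t=1,2,\ldots$ the agents observe an output $y_t\in\{0,1\}$. There are no signals. A state is a sequence $\omega=(y_1,y_2,\ldots)$, the history before period $t$ is $h_t=(y_1,\ldots,y_{t-1})$, and $H$ is the set of histories.

A *theory* is a function $\mu:H\to[0,1]$. We write $\mu_t=\mu(h_t)$ for the probability it gives to $y_t=1$, and $P_\mu$ and $E_\mu$ for the induced measure and expectation. A theory is *deterministic* if its values lie in $\{0,1\}$. Fix a countable set $\Phi$ of theories containing all computable ones. In particular, $\Phi$ contains Laplace's rule
$$b_t=\frac{1+y_1+\cdots+y_{t-1}}{t+1}.$$

A *ranking* is a bijection $r:\Phi\to\mathbb N=\{1,2,\ldots\}$. Rankings carry the topology of pointwise convergence. The *complexity* of $\mu$ under $r$ is
$$K_r(\mu)=1+\ln r(\mu).$$

As in GSS, a belief about the next output is a totally monotone capacity. With two outputs, this is an interval $v=[v^-,v^+]\subseteq[0,1]$, where $v^-$ is the capacity of $\{1\}$ and $1-v^+$ is that of $\{0\}$. We identify a one-point interval with a number and call it *precise*.

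A *method* $\Gamma$ assigns a belief $\Gamma^r_t=\Gamma(r,h_t)$ to every ranking and history, and is Borel measurable in $r$. It is precise if all of its beliefs are. We impose no computability requirement on methods.

### 2.2 Speed

The distance between two beliefs is the largest difference in the capacity of an event:
$$d(v,v')=\max\{|v^--v'^-|,\ |v^+-v'^+|\}.$$

**Definition 1** *A budget is a nondecreasing function $M:[1,\infty)\to[1,\infty)$. A method learns within $M$ if there is a constant $C$ such that, for every ranking $r$ and every $\mu\in\Phi$,*
$$E_\mu\sum_{t=1}^\infty d(\Gamma^r_t,\mu_t)^2\le C\,M(K_r(\mu)).\tag{1}$$
*It learns deterministic theories within $M$ if (1) is required only for deterministic $\mu\in\Phi$.*

The constant is the same for all rankings, so agents cannot simply discard their rankings in favor of a common one. Bayesian updating learns within $M(x)=x$, as (5) below shows.

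### 2.3 Disagreement and Trade

A *tolerance* is a nondecreasing function $\Delta:[1,\infty)\to[1,\infty)$ such that $\Delta(1)=1$ and $\Delta(x)/x$ is nonincreasing. Thus $\Delta(x)\le x$, and $\Delta(cx)\le c\Delta(x)$ for $c\ge1$. Fix a tolerance and let
$$\delta(r,r')=\sup_{\mu\in\Phi}\frac{|K_r(\mu)-K_{r'}(\mu)|}{\Delta(\min\{K_r(\mu),K_{r'}(\mu)\})}.$$
Two rankings are *compatible* if $\delta(r,r')<\infty$. For $\Delta\equiv1$ this means that their ratio is bounded above and away from zero. For $\Delta(x)=x$ it means that each is bounded by a polynomial in the other. In all cases
$$K_{r'}\le(1+\delta(r,r'))K_r.\tag{2}$$

A risk-neutral agent with belief $v$ will buy a unit claim on $y_t=1$ at prices below $v^-$ and sell it at prices above $v^+$ [9]. The gain available from a unit bet between two agents is therefore the *spread*
$$\operatorname{sp}(v,v')=\max\{0,\ v^--v'^+,\ v'^--v^+\}.$$
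Billot, Chateauneuf, Gilboa and Tallon [3] relate disjoint sets of beliefs to betting by risk-averse agents. We have $\operatorname{sp}\le d$, with equality for precise beliefs.

**Definition 2** *The worst-case disagreement of a method is*
$$\operatorname{Dis}(\Gamma)=\sup_{r,r'\text{ compatible}}\ \sup_\omega\ \limsup_{n\to\infty}\frac1n\sum_{t=1}^n d(\Gamma^r_t,\Gamma^{r'}_t).$$
*Its worst-case trade, $\operatorname{Tr}(\Gamma)$, is defined in the same way with $\operatorname{sp}$ in place of $d$.*

In the terminology of GSS, $\operatorname{Dis}(\Gamma)=0$ says that the beliefs of compatible agents $\zeta$-converge for every $\zeta>0$ at every state.

## 3 The Thresholds

Fix a tolerance $\Delta$ and a budget $M$. Limits are taken as $x\to\infty$.

**Proposition 1**

*[1.1] If $M(x)/(x\Delta(x))\to\infty$, some precise method learns within $M$ and has $\operatorname{Dis}(\Gamma)=0$.*

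*[1.2] Otherwise, every method that learns within $M$ has $\operatorname{Dis}(\Gamma)\ge1/4$.*

*[1.3] If $M(x)/x\to\infty$, some precise method learns within $M$ and has $\operatorname{Dis}(\Gamma)\le1/4$.*

**Proposition 2** *The following are equivalent.*

*[2.1] $M(x)/x\to\infty$.*

*[2.2] Some method learns within $M$ and has $\operatorname{Tr}(\Gamma)=0$.*

*[2.3] Some precise method learns deterministic theories within $M$ and has $\operatorname{Dis}(\Gamma)=0$.*

*[2.4] Some method learns deterministic theories within $M$ and has $\operatorname{Tr}(\Gamma)=0$.*

**Corollary 1** *Let $\Delta(x)=x^\alpha$ and $M(x)=x^\beta$, with $0<\alpha\le1$ and $1<\beta\le1+\alpha$. Among methods that learn within $M$, the least worst-case trade is $1/4$ if beliefs must be precise and $0$ if they need not be. The least worst-case disagreement is $1/4$ in both cases.*

By (1), the methods in these propositions learn every computable state, whatever the ranking. The next result and de Finetti's theorem show that they also cover the exchangeable case of GSS.

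**Proposition 3** *The methods in 1.1, 1.3, 2.2 and 2.3 can be chosen so that, for every ranking $r$ and every $\theta\in[0,1]$, if outputs are iid with mean $\theta$, then $\frac1n\sum_{t\le n}d(\Gamma^r_t,\theta)\to0$ almost surely.*

Each of 2.2 and 2.3 clearly implies 2.4. Section 4 proves 1.2 and shows that 2.4 implies 2.1. Section 5 constructs the methods.

## 4 Fast Learning

### 4.1 Preliminaries

Both lower bounds use random rankings, which we build from code lengths. Let $\mathcal S$ be countable, and let $s\mapsto\mu^s$ be an injection of $\mathcal S$ into $\Phi$ that omits infinitely many theories. A *code* is a function $\kappa:\mathcal S\to\mathbb N$ with $\sum_s2^{-\kappa(s)}\le1$. Appendix A.1 proves:

**Lemma 1** *There is a Borel map from codes to rankings such that, if $\kappa$ and $\kappa'$ are mapped to $r$ and $r'$:*

*[1.1] $\kappa(s)/2\le K_r(\mu^s)\le\kappa(s)+3$.*

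*[1.2] $|K_r(\mu^s)-K_{r'}(\mu^s)|\le|\kappa(s)-\kappa'(s)|+1$, and $|K_r-K_{r'}|\le1$ on all other theories.*

We will specify each $\mu^s$ for finitely many periods, using values in $\{0,\frac12,1\}$. To complete it, give each $s$ a distinct number $n(s)\in\mathbb N$. In later periods, let $\mu^s$ predict 1 at multiples of $n(s)$ and 0 otherwise. The resulting theories are distinct and computable, and they omit infinitely many members of $\Phi$.

### 4.2 Persistent Disagreement

**Remark 1 (Intuition for the Proof)** Time is divided into stages. The true theory predicts one half of each stage and treats the other half as random. Agent 2 also happens to favor a rival theory that gets this other half right. From her position the two are symmetric, so she cannot tell which half agent 1 is sure about. Each stage promotes a different group of rivals, so the promotions do not accumulate on any one theory. Stage $m$ can then last a large multiple of $\Delta(m)$ periods while adding only a constant to the complexity of the truth. ■

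**Proof of Proposition 1.2.** Let $\Gamma$ satisfy (1). By assumption there is $C'$ such that $M(x)\le C'x\Delta(x)$ for arbitrarily large $x$. Taking $m=\lfloor x/6\rfloor$, so that $6m\le x\le12m$, gives
$$M(6m)\le144\,C'm\Delta(m)\quad\text{for infinitely many }m.\tag{3}$$

*The theories.* Fix $\lambda\ge1$ and put $B_j=\lceil\lambda\Delta(j)\rceil$. Stage $j$ consists of two halves, numbered 0 and 1, of $B_j$ periods each. Since $\Delta(j)\ge(j/m)\Delta(m)$ for $j\le m$, the first $m$ stages have length
$$T_m=2\sum_{j\le m}B_j\ge\lambda m\Delta(m).$$

An index is a tuple $s=(u;v_1,\ldots,v_m)$ with $m\ge1$, $u\in\{0,1\}^m$ and $v_j\in\{0,1\}^{B_j}$. In stage $j\le m$, the theory $\mu^s$ predicts the word $v_j$ with certainty in half $u_j$. It predicts $1/2$ throughout the other half.

A *labeling* $f$ assigns a word in $\{0,1\}^{B_j}$ to each binary string of length $j\ge1$. Define
$$\kappa_f(s)=3m+\sum_{j\le m}B_j\,\mathbf 1\{v_j\ne f(u_1\cdots u_j)\}.$$
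The indices with a given $m$ contribute at most $2^m\cdot2^{-3m}\cdot2^m=2^{-m}$ to $\sum_s2^{-\kappa_f(s)}$. Hence $\kappa_f$ is a code.

*The rankings and the state.* Draw the following independently and uniformly: all labels of $f$, bits $I_1,I_2,\ldots$, and words $U_j\in\{0,1\}^{B_j}$. In stage $j$, let the outputs be $f(I_1\cdots I_j)$ in half $I_j$ and $U_j$ in the other half. Let $f'$ equal $f$ except that
$$f'(I_1\cdots I_{j-1},1-I_j)=U_j\qquad(j\ge1).$$
Let $r$ and $r'$ be the rankings obtained from $\kappa_f$ and $\kappa_{f'}$.

A string $u$ has at most one prefix at which $f$ and $f'$ differ, namely its shortest prefix that is not a prefix of $I$. Thus $|\kappa_f(s)-\kappa_{f'}(s)|\le B_m$. By Lemma 1, both complexities of $\mu^s$ are at least $m$ and differ by at most $B_m+1$. It follows that $\delta(r,r')\le\lambda+2$ for every realization.

*The disagreement.* Let $e_t$ and $e'_t$ be the distances from $y_t$ to the lower endpoints of $\Gamma^r_t$ and $\Gamma^{r'}_t$. For $t$ in stage $j$, let $\varepsilon_t=-1$ if $t$ lies in half $I_j$, and $\varepsilon_t=1$ otherwise. Then
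$$d(\Gamma^r_t,\Gamma^{r'}_t)\ge\varepsilon_t(e_t-e'_t).$$

Given $I$, the labels of $f'$ are independent and uniform. So $f'$ is independent of $I$. Moreover, for both values of $i$, half $i$ of stage $j$ equals $f'(I_1\cdots I_{j-1},i)$. Hence $e'_t$ is a function of $(f',I_1,\ldots,I_{j-1})$ and is independent of $I_j$. This gives $E[\varepsilon_te'_t]=0$.

When $\varepsilon_t=1$, the output $y_t$ is a fair bit given $(f,I,h_t)$. Thus $E[e_t\mid\varepsilon_t=1]=1/2$, and
$$E\,d(\Gamma^r_t,\Gamma^{r'}_t)\ge\tfrac14-E\big[e_t\mathbf 1\{\varepsilon_t=-1\}\big].\tag{4}$$

Now condition on $(f,I)$, which fixes $r$. The first $T_m$ outputs are distributed according to $\mu^s$, where
$$s=(I_1\cdots I_m;\ f(I_1),\ldots,f(I_1\cdots I_m)).$$
This index has $\kappa_f(s)=3m$, so $K_r(\mu^s)\le6m$. When $\varepsilon_t=-1$ we have $y_t=\mu^s_t$, and therefore $e_t\le d(\Gamma^r_t,\mu^s_t)$. Combining (1), (4) and Cauchy–Schwarz, for every $m$ satisfying (3),
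$$E\,\frac1{T_m}\sum_{t\le T_m}d(\Gamma^r_t,\Gamma^{r'}_t)\ \ge\ \frac14-\sqrt{\frac{CM(6m)}{T_m}}\ \ge\ \frac14-12\sqrt{\frac{CC'}\lambda}.$$
The averages are bounded. By the reverse Fatou lemma, some realization has a limit superior at least as large as the right side. Since $\lambda$ is arbitrary, $\operatorname{Dis}(\Gamma)\ge1/4$. ■

**Remark 2 (One Fast Learner Suffices)** The proof applies (1) only to agent 1. Agent 2 could use any other method, including one designed solely to imitate agent 1. ■

### 4.3 Persistent Trade

The preceding argument does not force trade, since agent 2 might hold a wide interval. To force trade we make the agents confident of opposite outputs.

**Proof that 2.4 implies 2.1.** Let $\Gamma$ satisfy (1) for deterministic theories, and suppose $M(x)\le C'x$ for arbitrarily large $x$. Choose $k\ge1$ so that, with $q=2^k$,
$$3\sqrt{14CC'k/q}\le1/4.$$
Taking $m=\lfloor x/(7k)\rfloor$ shows that $M(7km)\le14C'km$ for infinitely many $m$.

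Divide time into blocks of $q$ periods. An index $s$ is now a binary string of length $mq$, $m\ge1$, and $\mu^s$ predicts that string with certainty. For $f:H\to\{0,1\}$, put
$$\kappa_f(s)=3m+k\cdot\#\{t\le mq:\ s_t\ne f(s_1\cdots s_{t-1})\}.$$
A string is determined by its length and the periods in which it departs from $f$. The strings of length $mq$ therefore contribute $2^{-3m}(1+1/q)^{mq}\le2^{-m}$, and $\kappa_f$ is a code.

Draw independently a uniform state $\omega$, a uniform function $f_0:H\to\{0,1\}$, and two sets $R$ and $R'$. Each set contains one period from every block, chosen uniformly and independently. Let $f=f_0$ at histories that are not prefixes of $\omega$. Along $\omega$, put $f(h_t)=1-y_t$ if $t\in R$ and $f(h_t)=y_t$ otherwise. Define $f'$ in the same way from $R'$. Let $r$ and $r'$ be the resulting rankings.

If $s$ is a prefix of $\omega$, then $\kappa_f(s)=\kappa_{f'}(s)=(3+k)m$. Otherwise, consider the block in which $s$ first leaves $\omega$. Every earlier block contributes one departure under both functions, and later blocks contribute equally. Within that block, the functions differ at no more than two of the relevant histories. Hence $|\kappa_f-\kappa_{f'}|\le2k$, and the rankings are compatible for every tolerance.

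Put $e_t=d(\Gamma^r_t,y_t)$ and $e'_t=d(\Gamma^{r'}_t,y_t)$. The theory that predicts the first $mq$ outputs has complexity at most $7km$ in both rankings. By (1) and Cauchy–Schwarz, each of $\sum_{t\le mq}e_t$ and $\sum_{t\le mq}e'_t$ is at most $\sqrt{mq\,CM(7km)}$.

Fix $t$ in the first half of a block, and let $t^*$ be the member of $R$ in that block. Write $\hat e_t=d(\Gamma^r_t,f(h_t))$. If $t^*=t$, then $f(h_t)=1-y_t$, so
$$\operatorname{sp}(\Gamma^r_t,\Gamma^{r'}_t)\ge1-\hat e_t-e'_t.$$
Since $R$ is independent of $(f',\omega)$, we have $E[e'_t\mid t^*=t]=Ee'_t$.

The triple $(f,R,\omega)$ can equivalently be generated by drawing $f$ uniformly, drawing $R$ independently, and letting $\omega$ follow $f$ except in the periods of $R$. Indeed, each output then reads a fresh value of $f$, so $\omega$ is uniform and the unread values remain independent and uniform. Consequently $(f,h_t)$ has the same law given $t^*=t$ as given $t^*>t$. The latter event has probability at least $1/2$, and on it $\hat e_t=e_t$. Thus $E[\hat e_t\mid t^*=t]\le2Ee_t$, and
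$$E\operatorname{sp}(\Gamma^r_t,\Gamma^{r'}_t)\ge\frac{1-2Ee_t-Ee'_t}{q}.$$
Summing over first halves of blocks gives, for infinitely many $m$,
$$E\,\frac1{mq}\sum_{t\le mq}\operatorname{sp}(\Gamma^r_t,\Gamma^{r'}_t)\ge\frac1q\left(\frac12-3\sqrt{\frac{CM(7km)}{mq}}\right)\ge\frac1{4q}.$$
The reverse Fatou lemma gives $\operatorname{Tr}(\Gamma)\ge1/(4q)>0$. ■

## 5 Slower Learning

### 5.1 Preliminaries

For a set $S$ of periods and two sequences of precise forecasts, write
$$L_S(\mu)=\sum_{t\in S}(y_t-\mu_t)^2,\qquad D_S(\mu,\nu)=\sum_{t\in S}(\mu_t-\nu_t)^2.$$

Give $\mu$ the prior weight $w^r(\mu)=6/(\pi^2r(\mu)^2)\ge e^{-2K_r(\mu)}$. Let $\xi^r_t$ be the forecast of the mixture $\sum_\mu w^r(\mu)P_\mu$. It is defined at every history, since $\Phi$ contains the fair coin, and it is continuous in $r$.

Hutter and Muchnik [15, Lemma 4] show that if a measure with forecasts $\xi_t$ is at least $wP_\mu$, then
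$$E_\mu\exp\Big(\tfrac12\sum_t\big[(\sqrt{\xi_t}-\sqrt{\mu_t})^2+(\sqrt{1-\xi_t}-\sqrt{1-\mu_t})^2\big]\Big)\le w^{-1/2}.$$
Each summand is at least $(\xi_t-\mu_t)^2$. The inequalities of Jensen and Markov then give
$$E_\mu D_{\mathbb N}(\xi^r,\mu)\le2K_r(\mu),\qquad P_\mu\big(D_{\mathbb N}(\xi^r,\mu)>z\big)\le e^{K_r(\mu)-z/2}.\tag{5}$$

We measure the evidence that $\nu$ provides against $\mu$ by
$$Z_S(\mu,\nu)=L_S(\mu)-L_S(\nu)+\tfrac12D_S(\mu,\nu).\tag{6}$$
Its period-$t$ term is $2(y_t-\mu_t)(\nu_t-\mu_t)-\frac12(\nu_t-\mu_t)^2$. By Hoeffding's lemma, the exponential of this term has conditional mean at most one under $P_\mu$.

For $T$ a power of two, *epoch* $T$ is the interval $[T,2T)$. We abbreviate $D_{[T,2T)}$ to $D_T$. Put $\Psi(x)=x\Delta(x)$ in the proof of Proposition 1.1, and $\Psi(x)=x$ in the other constructions. In each case $M/\Psi\to\infty$. For $T\ge M(1)$ define
$$\bar K=\sup\{x:M(x)\le T\},\qquad a=\big(T/\Psi(\bar K)\big)^{1/7},\qquad\tau=100\,T/a.$$
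As $T\to\infty$, we have $\bar K\to\infty$. Since $\Psi(\bar K)\le4\Psi(\bar K/2)$ and $M(\bar K/2)\le T$ for large $T$, we also have $a\to\infty$ and $\tau=o(T)$.

Fix a power of two $T_0\ge M(1)$ such that $a\ge1$ in all epochs $T\ge T_0$. In these epochs,
$$a^2\bar K\le T/a,\qquad T/a\ge\sqrt T.\tag{7}$$
All our methods announce $\xi^r_t$ before period $T_0$. From now on, epochs have $T\ge T_0$.

Say that $\Gamma$ *follows Bayes under $\mu$* if, for every ranking $r$ and every epoch with $K_r(\mu)\le\bar K$,
$$P_\mu\big(\Gamma^r_t\ne\xi^r_t\text{ for some }t\in[T,2T)\big)\le3e^{-\sqrt T}.$$
Appendix A.2 proves:

**Lemma 2**

*[2.1] The bound (1) holds, with a common constant, for all $\mu$ under which $\Gamma$ follows Bayes.*

*[2.2] The conclusion of Proposition 3 holds if $\Gamma$ follows Bayes under Laplace's rule $b$, or if $\Gamma^r_t$ is always a convex combination of $\xi^r_t$ and $b_t$.*

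### 5.2 Agreement in Every State

An agent does not know the other's ranking, but she can calculate what she would have predicted with any nearby ranking. We let her trust her forecast to the extent that these predictions have been close to one another.

**Lemma 3** *Let $A$ be a precise method that is continuous in $r$. There is a precise method $\Gamma$, always a convex combination of $\xi^r_t$, $A^r_t$ and $b_t$, such that:*

*[3.1] $\operatorname{Dis}(\Gamma)=0$.*

*[3.2] $\Gamma^r=\xi^r$ throughout epoch $T$ whenever some theory $\mu$ satisfies $D_T(\xi^r,\mu)\le\tau$ and $D_T(A^{r'},\mu)\le\tau$ for all $r'$ with $\delta(r,r')\le a$.*

**Proof.** We first check that $\rho=\log_2(1+\delta)$ satisfies the triangle inequality. Let $\delta_1=\delta(r,r')$ and $\delta_2=\delta(r',r'')$. Let a theory have complexities $x,x',x''$ under these rankings, where by symmetry we may assume $x\le x''$. By (2),
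$$x''-x\le\delta_1\Delta(x)+\delta_2\Delta(x')\le\big(\delta_1+\delta_2(1+\delta_1)\big)\Delta(x).$$
Hence $1+\delta(r,r'')\le(1+\delta_1)(1+\delta_2)$.

Let $N_j(r)=\{r':\rho(r,r')\le j\}$ and $J=\lfloor\log_2(1+a)\rfloor$. For $t$ in epoch $T$, define
$$V_j(r,t)=\sup_{r',r''\in N_j(r)}D_{[T,t]}(A^{r'},A^{r''}),\qquad c^r_t=\frac{\#\{1\le j\le J:V_j(r,t)\le4\tau\}}J,$$
$$G^r_t=c^r_tA^r_t+(1-c^r_t)b_t.$$
Set $\Gamma^r_t=\xi^r_t$ if $D_{[T,t]}(\xi^r,G^r)\le4\tau$, and $\Gamma^r_t=G^r_t$ otherwise.

These quantities depend only on $r$ and $h_t$. The members of $N_j(r)$ are the rankings $\sigma\circ r$, where $\sigma$ ranges over a set of permutations that does not depend on $r$. So $V_j$ is a supremum of continuous functions of $r$. It is lower semicontinuous, and $\Gamma$ is Borel.

[3.1] Let $r,r'$ be compatible and choose a positive integer $k\ge\rho(r,r')$. The quantity $V_j$ is nondecreasing in $j$. Also $N_j(r)\subseteq N_{j+k}(r')$, and the same holds with the rankings exchanged. Hence $|c^r_t-c^{r'}_t|\le k/J$, which gives
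$$|G^r_t-G^{r'}_t|\le c^r_t|A^r_t-A^{r'}_t|+k/J.$$
If $c^r_t\ge k/J$, then $V_k(r,t)\le4\tau$, so $D_{[T,t]}(A^r,A^{r'})\le4\tau$. Applying Cauchy–Schwarz up to the last such period yields
$$\sum_{t\in[T,2T)}|G^r_t-G^{r'}_t|\le2\sqrt{\tau T}+2kT/J.$$
Similarly, the definition of $\Gamma$ gives $\sum_{t\in[T,2T)}|\Gamma^r_t-G^r_t|\le2\sqrt{\tau T}$ for every ranking. Total disagreement in the epoch is thus at most $6\sqrt{\tau T}+2kT/J=o(T)$, in every state. Summing over epochs proves the claim.

[3.2] Every $r'\in N_J(r)$ has $\delta(r,r')\le a$. The hypothesis therefore gives $V_J(r,t)\le4\tau$ throughout the epoch. Hence $G^r=A^r$ there, and $D_T(\xi^r,G^r)\le4\tau$. ■

**Proof that 2.1 implies 2.3.** Apply Lemma 3 with $A=\xi$. Let $\mu$ be deterministic with $K_r(\mu)\le\bar K$, and let $\delta(r,r')\le a$. In the single state generated by $\mu$, (2), (5) and (7) give $D_T(\xi^{r'},\mu)\le4a\bar K\le\tau$. So $\Gamma$ follows Bayes under every deterministic theory. Lemma 2 gives 2.3, and also Proposition 3 for this method. ■

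Random theories are harder, because a nearby ranking may promote theories that happen to fit the noise. We need one event on which *all* nearby rankings predict well. We obtain it by revising weights slowly, and only after blocks much longer than $\Delta(\bar K)$. Appendix A.3 proves:

**Lemma 4** *Let $\Psi(x)=x\Delta(x)$. There is a precise method $A$, continuous in $r$, with the following property. If $K_r(\mu)\le\bar K$, then with $P_\mu$-probability at least $1-e^{-\sqrt T}$,*
$$D_T(A^{r'},\mu)\le\tau\quad\text{for all }r'\text{ with }\delta(r,r')\le a.$$

**Proof of Proposition 1.1.** Apply Lemma 3 to the method of Lemma 4. If $K_r(\mu)\le\bar K$, then (5) and (7) give $P_\mu(D_T(\xi^r,\mu)>\tau)\le e^{-\sqrt T}$. Thus $\Gamma$ follows Bayes under every $\mu\in\Phi$. Lemma 2 completes the proof, and gives Proposition 3 for this method. ■

### 5.3 Suspending Judgment

We return to $\Psi(x)=x$. Put $g(p)=|\frac34-p|-|\frac14-p|$, so that $|g|\le\frac12$. A theory $\mu$ is a *witness* for $r$ at period $t$ of epoch $T$ if $K_r(\mu)\le\bar K$ and, for every interval $S=[T,t')$ with $T\le t'\le t$:

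- **(W1)** $D_S(\xi^r,\mu)\le\tau$;
- **(W2)** $Z_S(\mu,\nu)\le\tau$ for all $\nu$ with $K_r(\nu)\le a\bar K$;
- **(W3)** $\big|\sum_{i\in S}(y_i-\mu_i)g(\mu_i)\big|\le\sqrt{\tau T}$.

Condition (W3) is needed only in Section 5.4. An agent is *confident* at $t$ if she has a witness. This is a Borel condition on $r$, given $h_t$. Her confident periods form an initial segment of each epoch.

**Lemma 5**

*[5.1] A method that announces $\xi^r_t$ whenever the agent is confident follows Bayes under every $\mu\in\Phi$.*

*[5.2] If $1+\delta(r,r')\le a$, the sum of $|\xi^r_t-\xi^{r'}_t|$ over the periods of epoch $T$ in which both agents are confident is at most $4\sqrt{\tau T}+1$.*

**Proof.** [5.1] Let $K_r(\mu)\le\bar K$. We bound the $P_\mu$-probability that $\mu$ ceases to be a witness. By (5), (W1) fails with probability at most $e^{\bar K-\tau/2}$. There are at most $e^{a\bar K}$ theories in (W2), so the maximal inequality for nonnegative supermartingales bounds its failure probability by $e^{a\bar K-\tau}$. The maximal Azuma–Hoeffding inequality bounds that of (W3) by $2e^{-8\tau}$. By (7), each bound is at most $e^{-\sqrt T}$.

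[5.2] Let $t$ be the last period in which both agents are confident, with witnesses $\mu$ and $\mu'$, and put $S=[T,t)$. By (2), each witness has been tested against the other in (W2). Then (6) gives
$$D_S(\mu,\mu')=Z_S(\mu,\mu')+Z_S(\mu',\mu)\le2\tau.$$
With (W1), this yields $\sqrt{D_S(\xi^r,\xi^{r'})}\le(2+\sqrt2)\sqrt\tau$. Apply Cauchy–Schwarz on $S$ and add one for period $t$. ■

**Proof that 2.1 implies 2.2.** Let the agent announce $\xi^r_t$ when confident and $[0,1]$ otherwise. The spread is zero unless both agents are confident. By Lemma 5.2, for compatible rankings its sum over epoch $T$ is $o(T)$ in every state. Hence $\operatorname{Tr}(\Gamma)=0$. Lemmas 5.1 and 2 give (1) and Proposition 3. ■

### 5.4 Attaining One Quarter

An agent with precise beliefs cannot suspend judgment. When she loses confidence, we have her form a calibrated forecast and move it halfway toward $1/2$. Appendix A.4 proves the following instance of defensive forecasting:

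**Lemma 6** *There is a precise method $p$ such that, in every state and on every interval $S$ in epoch $T$,*
$$\Big|\sum_{t\in S}(y_t-p^r_t)g(\nu_t)\Big|\le6T/a,$$
*both for $\nu=p^r$ and for every theory $\nu$ with $K_r(\nu)\le a\bar K$.*

**Proof of Proposition 1.3.** Let the agent announce $\xi^r_t$ when confident and $z^r_t=\frac14+\frac12p^r_t$ otherwise. Lemmas 5.1 and 2 give (1) and the last case of Proposition 3.

Define $\varphi(u)=u|\frac34-u|+(1-u)|\frac14-u|$. This equals $2u(1-u)-\frac14$ on $[\frac14,\frac34]$ and $|\frac u2-\frac14|$ elsewhere in $[0,1]$. So $\varphi\le\frac14$. By convexity, for all $p,u\in[0,1]$,
$$\big|\tfrac14+\tfrac p2-u\big|\le p\big|\tfrac34-u\big|+(1-p)\big|\tfrac14-u\big|=\varphi(u)+(p-u)g(u)\le\tfrac14+(p-u)g(u).\tag{8}$$

Fix compatible $r,r'$ and an epoch with $1+\delta(r,r')\le a$. Any initial segment of the epoch splits into at most three intervals, according to how many agents are confident. We show that disagreement on each such interval $S$ is at most $|S|/4+o(T)$, uniformly in $S$ and the state.

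*Both are confident.* This follows from Lemma 5.2.

*One is confident.* Suppose it is $r'$. Let $\mu$ be her witness in the last period of $S$, and remove that period at a cost of at most one. By (W1), $\sum_S|\xi^{r'}_t-\mu_t|\le\sqrt{\tau T}$. By (8),
$$\sum_S|z^r_t-\mu_t|\le\frac{|S|}4+\sum_S(y_t-\mu_t)g(\mu_t)-\sum_S(y_t-p^r_t)g(\mu_t).$$
The first sum on the right is at most $2\sqrt{\tau T}$ by (W3). Since $K_r(\mu)\le a\bar K$, Lemma 6 bounds the absolute value of the second by $6T/a$.

*Neither is confident.* With $\hat y_t=\frac14+\frac12y_t$, we have
$$|z^r_t-z^{r'}_t|\le\tfrac12|\hat y_t-p^r_t|+\tfrac12|\hat y_t-p^{r'}_t|.$$
Inequality (8) gives $|\hat y_t-p^r_t|\le\frac14+(y_t-p^r_t)g(p^r_t)$, and likewise for $r'$. By Lemma 6, the sum over $S$ is at most $|S|/4+6T/a$.

Summing over epochs, disagreement in the first $n$ periods is at most $n/4+o(n)$. ■

## 6 Discussion

For binary outputs and compatible rankings, the agreement found by GSS extends to every state, and Proposition 1 gives the price. The budget must exceed the Bayesian one by a factor that outgrows the permitted difference in log ranks. The dependence on this difference comes from random explanations. When only deterministic theories must be learned quickly, any divergent factor will do.

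The results also separate disagreement from trade. For polynomially related rankings and budgets between the two thresholds, no method keeps beliefs together in every state. Yet agents can recognize, from the data and their own rankings, when their forecasts might be at odds. Capacities let them act on this by declining to bet.

Several limits remain. The lower bounds are worst-case statements. They rearrange computable theories, but the resulting rankings and states need not be computable. The constant $1/4$ is a supremum over compatible pairs, approached in our proof as their distance grows, and we have shown it to be optimal only for two outputs and $M(x)/x\to\infty$. Finally, the method of Section 5.2 examines infinitely many nearby rankings. We do not know whether its threshold can be attained with modest computation.

## A Appendices

### A.1 Proof of Lemma 1

Fix enumerations of $\mathcal S$ and of the omitted theories. At most $2^k$ indices have $\kappa(s)=k$, and there are $2^k$ odd integers between $2^{k+1}$ and $2^{k+2}$. Give the corresponding theories the smallest of these odd ranks, in order. Give the omitted theories all remaining ranks, in order. Every even rank remains available, so the $j$th omitted theory receives a rank in $[j,2j]$.

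The result is a bijection whose coordinates are Borel functions of $\kappa$. We have
$$1+(\kappa(s)+1)\ln2<K_r(\mu^s)<1+(\kappa(s)+2)\ln2.$$
These bounds and the bound for omitted theories give both claims. ■

### A.2 Proof of Lemma 2

[2.1] Let $K=K_r(\mu)$. The periods before the first epoch with $T\ge\max\{T_0,M(K)\}$ number fewer than $2\max\{T_0,M(K)\}$, and each contributes at most one. From that epoch on, $K\le\bar K$. The expected error in each such epoch is at most $E_\mu D_T(\xi^r,\mu)+3Te^{-\sqrt T}$. By (5), the total is at most $2M(K)+2K$ plus a constant. Since $M\ge1$ and $M(x)/x\to\infty$, this gives (1).

[2.2] A string of length $n$ with $k$ ones has $P_b$-probability
$$\frac1{(n+1)\binom nk}\ge\frac{\theta^k(1-\theta)^{n-k}}{n+1}.$$
Hence an event determined by the end of epoch $T$ has iid probability at most $2T$ times its $P_b$-probability. By (5) and the Borel–Cantelli lemma, under the iid law we almost surely have $D_T(\xi^r,b)\le\tau$ in all large epochs. Also $b_t\to\theta$ almost surely. Thus $\xi^r$, $b$ and all their convex combinations converge to $\theta$ in average distance.

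If $\Gamma$ follows Bayes under $b$, the same comparison shows that almost surely $\Gamma^r_t=\xi^r_t$ for all large $t$. ■

### A.3 Proof of Lemma 4

Recall that $T=a^7\bar K\Delta(\bar K)$. Divide the epoch into consecutive blocks $S_1,\ldots,S_n$ of length $\ell=\lceil a^4\Delta(\bar K)\rceil$, the last possibly shorter. Put $\eta=1/(a\ell)$. Then
$$\ell\le2a^4\Delta(\bar K),\qquad n\le2a^3\bar K,\qquad\eta T\le a^2\bar K.$$
Define probability distributions on $\Phi$, and forecasts, by
$$w^r_j(\nu)\propto w^r(\nu)\exp\Big(-\eta\sum_{i<j}L_{S_i}(\nu)\Big),\qquad A^r_t=\sum_\nu w^r_j(\nu)\nu_t\quad(t\in S_j).$$
When ordered by rank these series converge uniformly, so $A$ is continuous in $r$. Write $\langle w,F\rangle=\sum_\nu w(\nu)F(\nu)$. Fix $r$ and $\mu$ with $K_r(\mu)\le\bar K$, and let $\delta(r,r')\le a$.

*Step 1: Loss.* Hoeffding's lemma gives
$$\ln\langle w^{r'}_j,e^{-\eta L_{S_j}}\rangle\le-\eta\langle w^{r'}_j,L_{S_j}\rangle+\eta^2|S_j|^2/8.$$
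The left sides telescope to a quantity at least $\ln w^{r'}(\mu)-\eta L_{[T,2T)}(\mu)$. By (2), $K_{r'}(\mu)\le2a\bar K$. Therefore, in every state,
$$\sum_j\big(\langle w^{r'}_j,L_{S_j}\rangle-L_{S_j}(\mu)\big)\le\frac{4a\bar K}\eta+\frac{\eta\ell T}8\le\frac{9T}a.\tag{9}$$

*Step 2: The weights remain close.* We have $w^r_j\le e^{\eta T}w^r$ and
$$\langle w^r,e^{K_r/2}\rangle=\frac{6\sqrt e}{\pi^2}\sum_{i\ge1}i^{-3/2}<e.$$
Jensen's inequality gives $\langle w^r_j,K_r\rangle\le2(\eta T+1)\le4a^2\bar K$. Since $\Delta(x)\le\Delta(\bar K)(1+x/\bar K)$,
$$\langle w^r_j,\Delta(K_r)\rangle\le5a^2\Delta(\bar K).$$
The same holds for $r'$.

Let KL denote relative entropy. In the sum of the two relative entropies between $w^r_j$ and $w^{r'}_j$, the losses and normalizing constants cancel. Moreover,
$$|\ln(w^{r'}/w^r)|=2|K_r-K_{r'}|\le2a\Delta(\min\{K_r,K_{r'}\}).$$
Hence
$$\mathrm{KL}(w^{r'}_j\|w^r_j)\le\Big\langle w^{r'}_j,\ln\frac{w^{r'}}{w^r}\Big\rangle+\Big\langle w^r_j,\ln\frac{w^r}{w^{r'}}\Big\rangle\le20a^3\Delta(\bar K).$$
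The sum over blocks is at most $40T/a$.

*Step 3: One event controls all nearby rankings.* Put $Z_j(\nu)=Z_{S_j}(\mu,\nu)$ and
$$\Lambda=\sum_j\ln\langle w^r_j,e^{Z_j}\rangle.$$
The weights $w^r_j$ are known at the start of block $j$. Each factor of $e^\Lambda$ therefore has conditional mean at most one under $P_\mu$. So $\Lambda\le T/a$ with probability at least $1-e^{-T/a}\ge1-e^{-\sqrt T}$. This event does not depend on $r'$.

For bounded $F$, Jensen's inequality gives $\langle w',F\rangle\le\mathrm{KL}(w'\|w)+\ln\langle w,e^F\rangle$. On the event just described, Step 2 thus yields
$$\sum_j\langle w^{r'}_j,Z_j\rangle\le41T/a.$$
Finally, by convexity, (6) and (9),
$$D_T(A^{r'},\mu)\le\sum_j\langle w^{r'}_j,D_{S_j}(\mu,\cdot)\rangle=2\sum_j\big(\langle w^{r'}_j,L_{S_j}\rangle-L_{S_j}(\mu)+\langle w^{r'}_j,Z_j\rangle\big)\le\frac{100T}a.$$
■

### A.4 Proof of Lemma 6

In epoch $T$, list the tests $f^i_t(p)=\pm g(p)$, together with the tests $f^i_t(p)=\pm g(\nu_t)$ for $K_r(\nu)\le a\bar K$. There are at most $e^{a\bar K+1}$ tests. Each is continuous in $p$ and bounded in absolute value by $1/2$. Define recursively
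$$Q^i_t=\sum_{s\in[T,t)}(y_s-p_s)f^i_s(p_s),\qquad F_t(p)=\sum_ie^{Q^i_t/a}f^i_t(p).$$
Let $p_t$ be the smallest zero of $F_t$ in $[0,1]$ if there is one. Otherwise let $p_t=1$ if $F_t>0$ and $p_t=0$ if $F_t<0$. This forecast depends only on a finite initial part of the ranking, so it is Borel.

In each case $(y_t-p_t)F_t(p_t)\le0$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the sum $\sum_ie^{Q^i_t/a}$ grows by a factor of at most $1+1/(4a^2)$ per period. By (7), for $T\le t\le2T$,
$$Q^i_t\le a(a\bar K+1)+\frac T{4a}\le\frac{3T}a.$$
The list contains the negative of each test, so $|Q^i_t|\le3T/a$. A sum over an interval is a difference of two such terms. ■
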